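# The Slack of Lift-and-Project Converses for Regular Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkayam and Feder observed that the prior-optimized converse for the two-user multiple-access channel is a bilinear program. They suggested relaxing it by lift-and-project and left the resulting loss open. We ask how the level $k$ of the relaxation must grow with the blocklength $n$. We treat the sum rate at fixed average error probability, for discrete memoryless channels satisfying two conditions: the optimal product input is unique, fully supported and nondegenerate, and dependent inputs would exceed the sum capacity $C$. On such channels, level $k$ admits $nC+\Theta(n/k)+O(\sqrt n)$ nats, uniformly in $n$ and $k$. A level of order $\sqrt n$ is therefore necessary and sufficient for a converse accurate to $O(\sqrt n)$. The same holds when the encoders themselves are lifted and the decoder is kept exact. For the lift of the priors we also find the coefficient of $n/k$, in the limit of large $k$ and small error probability. It is half the squared Bures–Wasserstein distance between the negative Hessian of the mutual information and the Fisher information of the output. For the binary adder channel it equals $1-\sqrt{1-\frac12\log 2}$.

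## I. Introduction

The pairwise-error-probability (PEP) framework of Elkayam and Feder [1], [2] turns the prior-optimized converse for a single transmitter into a linear program. On the two-user multiple-access channel (MAC), the corresponding max-spectrum converse contains the product of the two encoder priors and is no longer convex. It is noted in [1] that the Sherali–Adams hierarchy [3] gives linear relaxations of increasing strength, but their slack is not quantified.

The level of the hierarchy has a coding interpretation: a level-$k$ converse is an argument that inspects at most $k$ codewords of each user at a time. This paper asks how many codewords must be inspected at blocklength $n$. We answer the question for the sum rate on *regular* channels (Definition 4) for which dependent inputs would exceed the sum capacity $C$.

- **The order of the slack** (Section III). At every fixed error probability, level $k$ admits $nC+\Theta(n/k)+O(\sqrt n)$ nats. No fixed level certifies the sum capacity, and the slack is $O(\sqrt n)$ exactly when $k=\Omega(\sqrt n)$.
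- **The constant** (Section III). For large $k$ and small error probability, the coefficient of $n/k$ for the lifted priors tends to an explicit number $\kappa$.
- **Locally consistent encoders** (Section IV). The lower bound of order $n/k$ holds with a genuine deterministic decoder, so it survives any lifting of the decoder variables.
- **Leave-one-out certificates** (Section V). The upper bound predicts the channel output from the inspected codewords that were not sent. Predictions from averages over these codewords lose $O(n/k)$ nats, and choosing among the averages costs $O(k)$ nats.

Section II recalls what we need from [1]. The longer proofs are in the appendices. Logarithms are natural.

## II. Recap of the MAC Program and Its Lifts

Fix a channel $W(y\mid x)$ on finite alphabets, with $x=(x_1,x_2)\in\mathcal X_1\times\mathcal X_2$ and $y\in\mathcal Y$, and write $W_x=W(\cdot\mid x)$. The messages are independent and uniform on disjoint sets $\mathcal V_1,\mathcal V_2$ of sizes $M_1,M_2$.

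### A. The bilinear program

Maximize $\sum_{x,y}W(y\mid x)r(x,y)$ over priors $Q_1,Q_2$ and weights $0\le r(x,y)\le Q_1(x_1)Q_2(x_2)$, subject to
$$
\sum_{x_1}r\le\frac{Q_2(x_2)}{M_1},\qquad
\sum_{x_2}r\le\frac{Q_1(x_1)}{M_2},\qquad
\sum_{x}r\le\frac1{M_1M_2}.
\tag{1}
$$
For fixed priors, keeping a single constraint in (1) gives the reverse-channel form of the row, column or joint success spectrum of [1] under matched decoding. We impose all three on one $r$. Our lower bounds satisfy all three and our upper bounds use only the last, so the results also hold when the three spectra are optimized separately, as in [1].

### B. Lifting the priors

An *array* $z$ lists $k$ inputs $z_i(1),\dots,z_i(k)$ for each user $i$. Write $z=(x,u)$, where $x=(z_1(1),z_2(1))$ and $u$ holds the other $2k-2$ inputs. A law on arrays is *symmetric* if it is invariant under permuting the inputs of either user.

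Multiply the constraints above by all monomials of degree $k-1$ in each prior, and replace each product by a new variable. This gives the following linear program.

**Definition 1 (Level $k$).** A *level-$k$ solution* is a symmetric law $P$ on arrays, together with weights $0\le r(x,u,y)\le P(x,u)$, such that
$$
\sum_{x_1}r\le\frac{P(x_2,u)}{M_1},\qquad
\sum_{x_2}r\le\frac{P(x_1,u)}{M_2},\qquad
\sum_x r\le\frac{P(u)}{M_1M_2}.
\tag{2}
$$
Its success probability is $\sum_{x,u,y}W(y\mid x)r(x,u,y)$.

Level one replaces $Q_1\times Q_2$ by an arbitrary joint prior. Summing out inputs turns a solution at any level into a solution at every lower level.

### C. Lifting the encoders

One may instead lift the encoder and decoder variables, as Jose and Kulkarni do for Slepian–Wolf coding [4]. The next definition keeps the decoder exact.

**Definition 2 (Local codes).** A set $\mathcal S\subseteq\mathcal V_1\cup\mathcal V_2$ is *admissible* if it contains at most $k$ messages of each user. A *$k$-local code* consists of a decoder $\mathcal D:\mathcal Y\to\mathcal V_1\times\mathcal V_2$ and, for each admissible $\mathcal S$, a law $\mu_{\mathcal S}$ on codeword assignments $(x_v)_{v\in\mathcal S}$. These laws must be consistent under marginalization. The error probability is computed with the inputs for $(v_1,v_2)$ drawn from $\mu_{\{v_1,v_2\}}$.

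A $k$-local code is feasible for every Sherali–Adams relaxation whose constraints each involve at most $k$ messages per user, however many decoder variables they involve.

For the memoryless channel $W^n$ and $\varepsilon\in(0,1)$, consider the largest $\log M_1M_2$ attainable with success probability at least $1-\varepsilon$. Denote it by $R^\star(n,\varepsilon)$ for codes, $R_k^{\rm loc}(n,\varepsilon)$ for $k$-local codes, and $R_k(n,\varepsilon)$ for level-$k$ solutions.

**Proposition 3 (Ordering).** $R^\star\le R^{\rm loc}_k\le R_k$.

*Proof:* Every code is $k$-local. Given a $k$-local code, draw $k$ independent uniform messages per user, and draw their codewords from the corresponding $\mu_{\mathcal S}$. The resulting array $(X,U)$ is symmetric. Let $V=(V_1,V_2)$ be the first message pair, and set
$$r(x,u,y)=\mathbb P\{X=x,\ U=u,\ V=\mathcal D(y)\}.$$
By consistency, $V_1$ is independent of $(X_2,U)$, $V_2$ is independent of $(X_1,U)$, and $V$ is independent of $U$. This gives (2), with the same success probability. ∎

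## III. The Slack at Level $k$

### A. Setup

Let $C$ be the maximum of $I(X_1,X_2;Y)$ over product inputs, and let $Q^\star=Q_1^\star\times Q_2^\star$ be a maximizer. Suppose that $Q^\star$ has full support, that $|\mathcal X_i|\ge2$, and that every output is reachable.

Let the coordinates of $f_i:\mathcal X_i\to\mathbb R^{d_i}$, with $d_i=|\mathcal X_i|-1$, form an orthonormal basis of the centered functions in $L^2(Q_i^\star)$. Put $f(x)=(f_1(x_1),f_2(x_2))$. Product inputs are parametrized by their means $\theta=\mathbb E f(X)$:
$$
Q_\theta(x)=\prod_{i=1}^2 Q_i^\star(x_i)\bigl(1+\theta_i^{\mathsf T}f_i(x_i)\bigr),
\qquad
\theta\in\Theta\triangleq\operatorname{conv}f_1(\mathcal X_1)\times\operatorname{conv}f_2(\mathcal X_2).
$$
Write $q_\theta$ for the output law and $I(\theta)$ for the mutual information. The map $q_\theta$ is affine in each $\theta_i$, and $q_{f(x)}=W_x$.

Let $\phi(x)=D(W_x\|q_0)$. With expectations under $Q^\star\cdot W$, define
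$$
B=\mathbb E[\phi f_1f_2^{\mathsf T}],\qquad
\ell(y)=\mathbb E[f(X)\mid Y=y],\qquad
J=\mathbb E[\ell\ell^{\mathsf T}],
$$
$$
\tilde B=\begin{pmatrix}0&B\\B^{\mathsf T}&0\end{pmatrix},\qquad H=J-\tilde B.
$$
Stationarity of $Q^\star$ says that $\mathbb E[\phi\mid X_1]=\mathbb E[\phi\mid X_2]=C$. Hence
$$
\phi(x)=C+f_1(x_1)^{\mathsf T}Bf_2(x_2).
\tag{3}
$$
Since $q_\theta=q_0\,(1+\theta^{\mathsf T}\ell+O(|\theta|^2))$, the matrix $J$ is the Fisher information of the output, and
$$
I(\theta)=C+\theta_1^{\mathsf T}B\theta_2-D(q_\theta\|q_0)
=C-\tfrac12\theta^{\mathsf T}H\theta+O(|\theta|^3).
\tag{4}
$$

**Definition 4 (Regular channel).** The channel is *regular* if $Q^\star$ is the unique maximizer, it has full support, and $H\succ0$.

By (3) and the Kuhn–Tucker conditions for single-user capacity, $B\ne0$ exactly when some dependent input has mutual information above $C$. Set
$$
N\triangleq(H^{1/2}JH^{1/2})^{1/2},\qquad
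\kappa\triangleq\operatorname{tr}J-\operatorname{tr}N.
\tag{5}
$$
Because $\operatorname{tr}H=\operatorname{tr}J$, we have $2\kappa=\min_O\|H^{1/2}-J^{1/2}O\|_F^2$, the minimum being over orthogonal matrices. This is the squared Bures–Wasserstein distance between $H$ and $J$ [5]. In particular, $\kappa>0$ if and only if $B\ne0$.

### B. Order and constant

**Theorem 5 (Order of the slack).** Let $W$ be regular with $B\ne0$, and let $\varepsilon\in(0,1)$. There are $c_1,c_2>0$ such that, for all $n,k\ge1$,
$$
nC+c_1\frac nk-c_2\sqrt n
\ \le\ R_k^{\rm loc}(n,\varepsilon)
\ \le\ R_k(n,\varepsilon)
\ \le\ nC+c_2\Bigl(\frac nk+\sqrt n\Bigr).
$$

**Theorem 6 (The constant).** Let $W$ be regular. For every $\delta>0$ there are $\varepsilon_0>0$ and $k_0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is $c$ such that, for all $n\ge1$ and $k\ge k_0$,
$$
\Bigl|R_k(n,\varepsilon)-nC-\kappa\,\frac nk\Bigr|\le\delta\,\frac nk+c\sqrt n.
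$$

The lower bounds are Propositions 10 and 11. The upper bounds are proved in Section V.

**Corollary 7 (Number of rounds).** Under the hypotheses of Theorem 5,
$$R_{k_n}(n,\varepsilon)-R^\star(n,\varepsilon)=O(\sqrt n)\quad\Longleftrightarrow\quad k_n=\Omega(\sqrt n),$$
and the same holds for $R^{\rm loc}_{k_n}$.

*Proof:* The MAC random-coding bound of [1] and Chebyshev's inequality give $R^\star\ge nC-O(\sqrt n)$. Theorem 5 with $k=n$ gives $R^\star\le nC+O(\sqrt n)$. Now apply Theorem 5 with $k=k_n$. ∎

**Remark 8 (Why Theorem 6 needs small error).** Take $m$ independent arrays from a level-$k$ solution, concatenate them, and permute each user's inputs uniformly and independently. With probability $1/m$ the two leading inputs come from the same array. On that event use that array's acceptance probability $r/P$, and otherwise reject. The constraints (2) hold conditionally on the permutations and on the other arrays, so they hold after averaging.

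This gives a level-$mk$ solution with $1/m$ times the original success probability. By Proposition 11, when $\varepsilon>1-1/m$ the asymptotic coefficient along multiples of $m$ is at least $m\kappa$.

### C. The binary adder channel

Let $Y=X_1+X_2$ with inputs in $\{\pm1\}$. Take the uniform input as the base point, let $f_i(x_i)=x_i$, and put $b=\frac12\log2$. Then $\phi(x)=\frac32\log2+bx_1x_2$.

Since $\log\mathbb E_{q_0}e^{tY}\le t^2$, the variational formula for divergence gives $D(q_\theta\|q_0)\ge(\theta_1+\theta_2)^2/4$. Therefore
$$
I(\theta)\le\tfrac32\log2-\tfrac{1-b}4(\theta_1+\theta_2)^2-\tfrac b4(\theta_1-\theta_2)^2,
$$
so the uniform input is the unique maximizer. On the eigenvectors $(1,1)$ and $(1,-1)$, the matrix $J$ has eigenvalues $1,0$, and $H$ has eigenvalues $1-b,\,b$. The channel is regular, and
$$
\kappa=1-\sqrt{1-\tfrac12\log2}\approx0.1917.
$$

### D. Relation to known bounds

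The bottom of the hierarchy is understood to first order. Fawzi and Fermé [6] showed that a relaxed non-signaling program has the usual MAC region with arbitrary joint inputs. Yao and Jafar [7] proved that the non-signaling program itself attains this region, with sum rate $\log3$ on the adder channel. Theorem 5 shows that an excess over $C$ persists at every level, and it determines the order of that excess.

For high levels, de Finetti theorems such as that of Brandão and Harrow [8] give additive errors of order $\sqrt{\log|\mathcal X_1|/k}$. At blocklength $n$ these require $k\gg n$. Pairwise correlations of order $1/k$ are a familiar source of Sherali–Adams gaps [9]. In the coding problem they also have a cost in rate, and (5) is the optimal balance between the gain and this cost.

For actual codes, the bound $R^\star\le nC+O(\sqrt n)$ is due to Kosut [10], who sharpened Ahlswede's wringing method [11] and needs no regularity for discrete memoryless channels. We do not improve that statement about codes. Theorem 5 identifies the level at which it acquires a linear certificate. The condition $B\ne0$ is the one under which a little encoder cooperation helps the MAC [12], [13]: the variance $V_1$ of [13] equals $\|B\|_F^2$.

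## IV. Achievability via Locally Consistent Encoders

### A. A one-shot bound

We assign each message a *cloud* of $L$ random codewords, as in Marton coding [14], and decode the enlarged codebooks. The local laws select correlated codewords from the clouds.

Fix fully supported priors $Q_1,Q_2$ and put $Q=Q_1^{\otimes k}\times Q_2^{\otimes k}$. For each of the $2k$ slots $j$ of an array, let $\mathsf E_j$ average over that slot under its prior. Define
$$
\imath_1=\log\frac{W(y\mid x)}{q(y\mid x_2)},\qquad
\imath_2=\log\frac{W(y\mid x)}{q(y\mid x_1)},\qquad
\imath_{12}=\log\frac{W(y\mid x)}{q(y)},
$$
where the denominators are computed under $Q_1\times Q_2$.

**Theorem 9 (Sum-spectrum bound for local codes).** Let $P=\rho Q$ be a symmetric law on arrays. Suppose that $0<\eta<1/5$, $\Lambda\ge1$, and
$$
\sum_{j=1}^{2k}P\{\rho>\Lambda\,\mathsf E_j\rho\}\le\eta.
\tag{6}
$$
Put $\Lambda'=2k\Lambda/\eta$, $A=(M_1+M_2+1)(|\mathcal X_1|+|\mathcal X_2|+2)$, and
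$$
L=\bigl\lceil192\,k^2\eta^{-2}\Lambda'\log(2A^{2k}\Lambda'^2/\eta)\bigr\rceil.
$$
Then some $k$-local code has error probability at most
$$
5\eta+\mathbb E_{P\cdot W}\min\bigl\{1,\ LM_1e^{-\imath_1}+LM_2e^{-\imath_2}+L^2M_1M_2e^{-\imath_{12}}\bigr\}.
\tag{7}
$$

*Proof sketch:* We prune $\rho$ until a pointwise version of (6) holds. Weighting the clouds by the marginals of the pruned density gives nearly consistent laws. One linear correction per message makes them exactly consistent, and concentration keeps them nonnegative. The full proof is in Appendix A. ∎

The bound (7) has the three terms of the sum-spectrum bound in [1], with the transmitted pair now allowed to be dependent. Repairing approximate local laws by smoothing is an idea used by Raghavendra and Steurer [15]. Here the repair must cost only polynomial factors in $k$ and in the logarithms of the alphabet and message-set sizes.

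### B. Memoryless channels

**Proposition 10 (Local codes exceed the sum capacity).** Let $W$ be any discrete memoryless MAC with a maximizer $Q^\star$ on whose support $D(W_x\|q_0)$ is not constant. There is $c_1>0$ such that, for every $\varepsilon\in(0,1)$ and uniformly in $k$,
$$
R_k^{\rm loc}(n,\varepsilon)\ge nC+c_1n/k-O(\sqrt n).
$$

*Proof sketch:* We give every cross pair in the array a correlation of order $\beta/k$. By (3), this gains order $\beta/k$ per letter. Condition (6) then needs a cloud rate of only $O(\beta^2/k)$, so the gain dominates for small $\beta$. See Appendix A. ∎

**Proposition 11 (Attaining $\kappa$).** Let $W$ be regular and $\delta>0$. There is $k_0$ such that, for every $\varepsilon\in(0,1)$ and uniformly in $k\ge k_0$,
$$
R_k(n,\varepsilon)\ge nC+(\kappa-\delta)n/k-O(\sqrt n).
$$

*Proof sketch:* We tilt the array so that its normalized empirical means are nearly Gaussian with covariance $\Sigma$. The gain per letter is asymptotically $k^{-1}\bigl(\operatorname{tr}J-\frac12\operatorname{tr}(H\Sigma+J\Sigma^{-1})\bigr)$, whose supremum over $\Sigma$ is $\kappa/k$. See Appendix B. ∎

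## V. Converse via Leave-One-Out Prediction

Throughout this section $W$ is regular. The joint constraint in (2) allows a meta-converse whose auxiliary output law depends on $u$ but not on $x$. We build that law from averages of the codewords in $u$, in the spirit of leave-one-out loss bounds [16].

At fixed error probability, only some of the $k^2$ pairs in an array need to be decodable. Restricting to these pairs makes the two indices dependent. Wringing the dependence down to a vanishing amount would discard too many codewords. We reduce it only to a small constant, and let the predictor cancel the rest.

### A. A predictor that cancels weak dependence

Let $(A_1,A_2)$ be finite random variables, and let $X_i\in\mathcal X_i$ be a function of $A_i$. Their *maximal correlation* is the norm of the map $g(A_1)\mapsto\mathbb E[g(A_1)\mid A_2]$ on centered functions in $L^2$. It is symmetric in $A_1$ and $A_2$. Define $w=(w^0,w^1,w^2)\in\Theta^3$ by
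$$
w_i^0=\mathbb Ef_i(X_i),\qquad
w_i^1=\mathbb E[f_i(X_i)\mid A_{3-i}],\qquad
w_i^2=\mathbb E[w_i^1\mid A_i].
\tag{8}
$$

**Lemma 12 (Predictor).** Fix $\delta\in(0,1)$ and put $\Gamma=(1-\delta)H^{1/2}N^+H^{1/2}$, where $N^+$ is the pseudoinverse. There are $\lambda_0,c_0>0$ and a smooth map $w\mapsto\Psi_w$, from $\Theta^3$ to strictly positive laws on $\mathcal Y$, with two properties.

1. Whenever $(A_1,A_2)$ has maximal correlation at most $\lambda_0$, the statistics (8) satisfy $\mathbb E\,D(W_X\|\Psi_w)\le C-c_0|w^0|^2$.
2. For $\theta$ near $0$, $\Psi_{(\theta,\theta,\theta)}=q_{\theta-\Gamma\theta}$.

*Proof sketch:* A tilt driven by $w^1-w^0$ cancels the gain from dependence, at a quadratic cost. A tilt driven by $w^2-w^0$ recovers that cost. Its own cost is small because conditional expectation contracts. See Appendix C. ∎

### B. Exceptional pairs

Now let the array consist of codewords of length $n$. Fix $\Psi$ and an integer $m\ge1$.

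From each user's codewords in $u$, choose three multisets of size $mk$. At time $t$, the averages of $f_i$ over these six multisets form a point $\hat w_t\in\Theta^3$. Let $\mathcal F(u)$ be the set of all product laws $\prod_t\Psi_{\hat w_t}$ obtained in this way. Then
$$
|\mathcal F(u)|\le2^{6(m+1)k}.
\tag{9}
$$
Call $(x,u)$ *$K$-exceptional* if $D(W_x^n\|q)>nC+Kn/k$ for all $q\in\mathcal F(u)$. Call a position $(a_1,a_2)\in[k]^2$ of an array $K$-exceptional if the pair $(z_1(a_1),z_2(a_2))$, together with the remaining codewords, is $K$-exceptional.

**Lemma 13 (Few exceptional pairs).** Say that $(K,\eta)$ is *attainable* if there are $\Psi,m,k_0$ such that, for all $n$ and all $k\ge k_0$, every array has fewer than $\eta k^2$ positions that are $K$-exceptional.

1. For every $\eta\in(0,1)$, some $(K,\eta)$ is attainable.
2. For every $K>\kappa$, some $(K,\eta)$ with $\eta<1$ is attainable.

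*Proof sketch:* A dense set of exceptional positions supports a spread-out law of small maximal correlation. Each statistic in (8) is then an average over codewords, with weights $O(1/k)$ that do not depend on $t$. Removing the transmitted pair from these averages costs $O(1/k)$ per letter. Replacing the averages by samples, as in Maurey's method [17], costs $O(1/(mk))$. Lemma 12 then shows that the positions cannot all be exceptional. See Appendix C. ∎

### C. Proof of the upper bounds in Theorems 5 and 6

Let $(K,\eta)$ be attainable with $\eta<1-\varepsilon$, and put $\eta'=(1-\varepsilon-\eta)/2$. Consider a level-$k$ solution for $W^n$, with $k\ge k_0$ and success probability at least $1-\varepsilon$.

By symmetry of $P$, the probability that $(X,U)$ is exceptional is at most $\eta$. For every other $(x,u)$, choose $q\in\mathcal F(u)$ with $D(W_x^n\|q)\le nC+Kn/k$. Since $\Psi$ is bounded away from zero, $\log(W_x^n/q)$ has variance $O(n)$ under $W_x^n$. Except with probability $\eta'$, it is therefore at most
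$$\Delta=nC+Kn/k+O(\sqrt n).$$
Using $r\le P$ on the two excluded events, and then (2) and (9), we obtain
$$
1-\varepsilon
\le\eta+\eta'+e^\Delta\sum_{u,y}\sum_{q\in\mathcal F(u)}q(y)\sum_xr(x,u,y)
\le\eta+\eta'+\frac{e^\Delta\,2^{6(m+1)k}}{M_1M_2}.
$$
Thus $R_k\le nC+Kn/k+O(\sqrt n+k)$. Since $R_k$ is nonincreasing in $k$, we may apply this at level $\min\{k,\max\{k_0,\lceil\sqrt n\rceil\}\}$. This yields
$$
R_k(n,\varepsilon)\le nC+Kn/k+O(\sqrt n)\qquad\text{uniformly in }k\ge k_0.
$$

For Theorem 6, take $K=\kappa+\delta$ in Lemma 13(2) and set $\varepsilon_0=1-\eta$.

For Theorem 5, take $\eta=(1-\varepsilon)/2$ in Lemma 13(1). The finitely many levels $k<k_0$ are covered by enlarging $c_2$, since (2) always gives $M_1M_2\le|\mathcal Y|^n/(1-\varepsilon)$. ∎

## VI. Conclusion

On a regular MAC for which dependent inputs help, the level-$k$ relaxation of the max-spectrum converse overestimates the total number of nats by $\Theta(n/k)+O(\sqrt n)$. The loss remains when the decoder is exact, so it comes from the coupling of the two encoders. For the lifted priors, at large $k$ and small error probability, its coefficient is determined by two single-letter matrices through (5).

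We have not determined the coefficient for local codes, or for the lifted priors at a general error probability. A level of order $\sqrt n$ recovers the order of the second term of $R^\star$, but we make no claim about its coefficient. Whether semidefinite lifts need fewer rounds is left open.

## Appendix A: Local-Code Proofs

### Proof of Theorem 9

*Step 1 (pruning).* Let $G_0$ be the set where $0<\rho\le\Lambda\mathsf E_j\rho$ for all $j$. By (6), $P(G_0)\ge1-\eta$.

A *fiber* is the set of arrays with prescribed entries outside one slot. Call $G\subseteq G_0$ *stable* if every fiber meeting $G$ has at least a fraction $\eta/(2k)$ of its $P$-mass in $G$.

Starting from $G_0$, delete violating fibers one at a time. Each fiber is deleted at most once, and the fibers of one slot partition the space. The deleted mass is thus at most $\eta$, and the surviving set is stable.

Unions of stable sets are stable. The largest stable set $G$ is therefore symmetric, and $P(G)\ge1-2\eta$. The density $\sigma=\rho\mathbf 1_G/P(G)$ satisfies $\sigma\le\Lambda'\mathsf E_j\sigma$ everywhere.

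For admissible $\mathcal S$, let $\sigma_{\mathcal S}$ be the marginal of $\sigma$ on the appropriate number of slots of each user, viewed as a function of $(x_v)_{v\in\mathcal S}$. Let $\mathsf E_v$ average $x_v$ under its user's prior. Then
$$
\sigma_\emptyset=1,\qquad
\mathsf E_v\sigma_{\mathcal S}=\sigma_{\mathcal S\setminus v},\qquad
\sigma_{\mathcal S}\le\Lambda'\sigma_{\mathcal S\setminus v}.
\tag{10}
$$

*Step 2 (exact consistency).* Independently for each message $v$, draw $L$ independent inputs from its user's prior. Let $\hat Q_v$ be their empirical law and $\hat{\mathsf E}_v$ the corresponding averaging operator. Put $\mathsf D_v=(1+\eta)\mathsf E_v-\hat{\mathsf E}_v$, and define the signed measures
$$
\mu_{\mathcal S}=(1+\eta)^{-|\mathcal S|}
\Bigl[\prod_{v\in\mathcal S}(\mathrm{Id}+\mathsf D_v)\,\sigma_{\mathcal S}\Bigr]
\prod_{v\in\mathcal S}\hat Q_v.
\tag{11}
$$
Operators for distinct messages commute, and $\hat{\mathsf E}_v(\mathrm{Id}+\mathsf D_v)=(1+\eta)\mathsf E_v$. By (10), summing out $x_v$ turns $\mu_{\mathcal S}$ into $\mu_{\mathcal S\setminus v}$. In particular, each $\mu_{\mathcal S}$ has total mass one.

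*Step 3 (nonnegativity).* Put $\xi=1/(4k)$ and $\mathsf D_{\mathcal T}=\prod_{v\in\mathcal T}\mathsf D_v$. We claim that, with probability at least $1-\eta/\Lambda'^2$, the pointwise bounds
$$
((1-\xi)\eta)^{|\mathcal T|}\sigma_{\mathcal S\setminus\mathcal T}
\le\mathsf D_{\mathcal T}\sigma_{\mathcal S}
\le((1+\xi)\eta)^{|\mathcal T|}\sigma_{\mathcal S\setminus\mathcal T}
\tag{12}
$$
hold for all admissible $\mathcal S$ and all $\mathcal T\subseteq\mathcal S$.

Fix $\mathcal S$, $\mathcal T$, a message $v\in\mathcal S\setminus\mathcal T$, and the arguments indexed by $\mathcal S\setminus(\mathcal T\cup\{v\})$. Let $h$ be $\mathsf D_{\mathcal T}\sigma_{\mathcal S}$ as a function of $x_v$. It is independent of the cloud of $v$. By the multiplicative Chernoff bound, the event
$$
0\le h\le4\Lambda'\mathsf E_vh
\quad\text{and}\quad
|\hat{\mathsf E}_vh-\mathsf E_vh|>\xi\eta\,\mathsf E_vh
$$
has probability at most $2\exp(-L\eta^2/(192k^2\Lambda'))$. There are at most $A^{2k}$ such events. By the choice of $L$, with probability at least $1-\eta/\Lambda'^2$ none occurs.

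In that case (12) follows by induction on $|\mathcal T|$, the case $\mathcal T=\emptyset$ being trivial. If (12) holds for $\mathcal T$, then (10) gives
$$0\le h\le\Bigl(\frac{1+\xi}{1-\xi}\Bigr)^{2k}\Lambda'\mathsf E_vh\le4\Lambda'\mathsf E_vh.$$
Hence $\mathsf D_vh$ lies between $(1-\xi)\eta\,\mathsf E_vh$ and $(1+\xi)\eta\,\mathsf E_vh$, which gives (12) for $\mathcal T\cup\{v\}$.

The bracket in (11) equals $\sum_{\mathcal T\subseteq\mathcal S}\mathsf D_{\mathcal T}\sigma_{\mathcal S}$. Under (12) it is at least $\sigma_{\mathcal S}\ge0$, so the $\mu_{\mathcal S}$ are probability laws.

*Step 4 (decoding).* Let $\mathcal D$ find a maximum-likelihood pair among all $L^2M_1M_2$ pairs of cloud entries, and output its messages. Let $\sigma_{12}$ be the marginal of $\sigma$ on one slot of each user, and put
$$
Z=\frac1{M_1M_2}\sum_{v_1,v_2}\hat{\mathsf E}_{v_1}\hat{\mathsf E}_{v_2}
\bigl[\sigma_{12}(x)\,W_x(\mathcal D^{-1}(v_1,v_2))\bigr].
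$$
Under (12), the success probability is at least $(1+\eta)^{-2}Z$.

By a change of measure, $\mathbb EZ$ is the probability of correct decoding when the transmitted entries have law $\sigma_{12}\,Q_1\times Q_2$ and all other entries are drawn independently. By Markov's inequality, a row, column or joint competitor has likelihood at least the transmitted one with probability at most $e^{-\imath_1}$, $e^{-\imath_2}$ or $e^{-\imath_{12}}$, respectively.

Let $E$ be the expectation in (7). The laws $\sigma Q$ and $P$ are within $2\eta$ in total variation, so the clipped union bound gives $\mathbb EZ\ge1-2\eta-E$.

By (10), $Z\le\Lambda'^2$. The event that (12) fails therefore contributes at most $\eta$ to $\mathbb EZ$. Some realization thus satisfies both (12) and $Z\ge1-3\eta-E$. Its success probability is at least $1-5\eta-E$. ∎

### Proof of Proposition 10

Restrict the inputs to the supports of $Q_1^\star,Q_2^\star$, and the outputs to those reachable. Then (3) holds with $B\neq0$. Take $Q_i=Q_i^\star$.

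For $k>n$, ordinary random coding gives $nC-O(\sqrt n)$, which suffices. Assume $k\le n$.

*Step 1 (the array law).* For a single-letter array put
$$S_i=k^{-1/2}\sum_{a=1}^kf_i(z_i(a)).$$
Under $Q$, the vectors $S_1,S_2$ are independent and centered, with identity covariances and fourth moments bounded uniformly in $k$. By (3), every symmetric law $P$ satisfies
$$
\mathbb E_P\phi(X)=C+k^{-1}\,\mathbb E_P[S_1^{\mathsf T}BS_2].
\tag{13}
$$
Choose unit vectors with $e_1^{\mathsf T}Be_2>0$, and let
$$g_i=\sin(\tau e_i^{\mathsf T}S_i)-\mathbb E_Q\sin(\tau e_i^{\mathsf T}S_i).$$
Uniformly in $k$, $\mathbb E_Q[g_iS_i]=\tau e_i+O(\tau^3)$. Fix $\tau>0$ small enough that $\mathbb E_Q[g_1S_1]^{\mathsf T}B\,\mathbb E_Q[g_2S_2]\ge b$ for some $b>0$ and all $k$.

For $0<\beta\le1/8$, put $\rho=1+\beta g_1g_2\in[\frac12,\frac32]$ and $P=\rho Q$. Then (13) gives
$$\mathbb E_P\imath_{12}=\mathbb E_P\phi(X)\ge C+\beta b/k.$$

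*Step 2 (the cloud rate).* Changing one slot changes $g_i$ by $O(k^{-1/2})$. Thus $\Delta_j=\rho/\mathsf E_j\rho-1$ satisfies $|\Delta_j|\le c\beta/\sqrt k$, with $c$ independent of $\beta$ and $k$. Since $\mathsf E_j\Delta_j=0$,
$$
\mathbb E_P\log(1+\Delta_j)\le\mathbb E_P\Delta_j
=\mathbb E_Q[(\mathsf E_j\rho)\Delta_j^2]
\le c^2\beta^2/k\triangleq\delta_k.
$$
Take $\beta$ small enough that $c\beta\le1/2$ and $2c^2\beta\le b/2$. Then $\log(1+\Delta_j)$ has variance $O(1/k)$.

Use $n$ independent copies of $P$, and set $\eta=\varepsilon/7$. Chebyshev's inequality, summed over the $2k$ slots, gives (6) with $\log\Lambda=n\delta_k+O(\sqrt n)$. For $\log M_i=O(n)$ and $k\le n$, it follows that $\log L\le n\delta_k+O(\sqrt n)$.

*Step 3 (splitting the rate).* At $\beta=0$, each $\mathbb E\imath_i$ is positive. Otherwise $W_x$ would not depend on $x_i$, which forces $B=0$.

Also at $\beta=0$, we have $\mathbb E(\imath_1+\imath_2-\imath_{12})=I(X_1;X_2\mid Y)\ge0$. If this quantity vanishes, then $\imath_1+\imath_2=\imath_{12}$ pointwise on the support.

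Since $|\rho-1|\le4\beta$, we can therefore fix a small $\beta$, independent of $k$, such that $\mathbb E_P(\imath_1+\imath_2-\imath_{12})\ge0$ and each $\mathbb E_P\imath_i-\delta_k$ is bounded away from zero. Scaling the latter two numbers by a common factor gives rates $\alpha_i$, bounded away from zero, with
$$
\alpha_i\le\mathbb E_P\imath_i-\delta_k,\qquad
\alpha_1+\alpha_2=\mathbb E_P\imath_{12}-2\delta_k\ge C+\frac{\beta b}{2k}.
$$
Take $M_i=\lfloor\exp(n\alpha_i-K\sqrt n)\rfloor$. The single-letter information densities are bounded on the support. For a large constant $K$, Chebyshev's inequality thus makes the expectation in (7) at most $2\eta$, and the error probability is at most $\varepsilon$.

This proves the claim for all $n$ above a threshold independent of $k$. Smaller $n$ are absorbed in the $O(\sqrt n)$ term. ∎

## Appendix B: Proof of Proposition 11

*Step 1 (tilted arrays).* Keep $Q$ and $S=(S_1,S_2)$ from the preceding proof. For a smooth, compactly supported $\psi$, let $P\propto e^{\psi(S)}Q$. The vector $S'=S-f(X)/\sqrt k$ is a function of $U$. Uniformly in $(x,u)$,
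$$
P(x\mid u)=Q^\star(x)\bigl(1+k^{-1/2}\nabla\psi(S')^{\mathsf T}f(x)+O(k^{-1})\bigr).
\tag{14}
$$
For large $k$, this is within a factor $1+O(1/k)$ of the product law $Q_\theta$ with $\theta=k^{-1/2}\nabla\psi(S')$. Hence $I(X_1;X_2\mid U)=O(k^{-2})$.

Write $I_{12}=I(X;Y\mid U)$ and $I_i=I(X_i;Y\mid X_{3-i},U)$. The chain rule gives
$$I_1+I_2\ge I_{12}-I(X_1;X_2\mid U)=I_{12}-O(k^{-2}).$$
By (13) and (14),
$$
\begin{aligned}
I_{12}&=\mathbb E\phi(X)-\mathbb E\,D(P_{Y\mid U}\|q_0)\\
&=C+\frac1{2k}\mathbb E_P\bigl[S^{\mathsf T}\tilde BS-\nabla\psi(S)^{\mathsf T}J\,\nabla\psi(S)\bigr]+O(k^{-3/2}).
\end{aligned}
$$
The central limit theorem and the bounded fourth moments now give
$$
k\bigl(\min\{I_{12},I_1+I_2\}-C\bigr)\longrightarrow
\mathcal E(\psi)\triangleq\tfrac12\mathbb E_\nu\bigl[s^{\mathsf T}\tilde Bs-\nabla\psi^{\mathsf T}J\nabla\psi\bigr],
$$
where $\nu$ is the probability law proportional to $e^\psi\,\mathcal N(0,\mathbf I)$.

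*Step 2 (Gaussian optimization).* For $\Sigma\succ0$, let $\psi_\Sigma(s)=\frac12s^{\mathsf T}(\mathbf I-\Sigma^{-1})s$. Then $\nu=\mathcal N(0,\Sigma)$, and
$$
\mathcal E(\psi_\Sigma)
=\tfrac12\operatorname{tr}(\tilde B\Sigma)-\tfrac12\operatorname{tr}\bigl(J(\Sigma-2\mathbf I+\Sigma^{-1})\bigr)
=\operatorname{tr}J-\tfrac12\operatorname{tr}(H\Sigma+J\Sigma^{-1}).
$$
Take $\Sigma=H^{-1/2}(N+t\mathbf I)H^{-1/2}$. The last trace becomes $\operatorname{tr}(N+t\mathbf I)+\operatorname{tr}\bigl(N^2(N+t\mathbf I)^{-1}\bigr)$. Thus $\mathcal E(\psi_\Sigma)\to\kappa$ as $t\downarrow0$.

To obtain compact support, use $\chi(s/a)\psi_\Sigma(s)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near the origin. Uniformly in $a$, its gradient is $O(|s|)$ and its exponential is at most $1+e^{\psi_\Sigma}$. By dominated convergence, its value of $\mathcal E$ tends to $\mathcal E(\psi_\Sigma)$ as $a\to\infty$.

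We can therefore fix $\psi$ such that $\min\{I_{12},I_1+I_2\}\ge C+(\kappa-\delta)/k$ for all large $k$.

*Step 3 (the solution).* Use $n$ independent copies of $P$. Let $r$ equal $P^{\otimes n}$ times the indicator of
$$
W^n(y\mid x)>\max\bigl\{M_1P(y\mid x_2,u),\ M_2P(y\mid x_1,u),\ M_1M_2P(y\mid u)\bigr\},
$$
where the conditional laws are those of $P^{\otimes n}\cdot W^n$. Markov's inequality gives (2).

The ratio $P(x\mid u)/Q^\star(x)$ for one letter is bounded above and below uniformly in $k$. Hence the three conditional information densities are uniformly bounded on the support.

The diagonal blocks of $J$ equal those of $H$, so they are positive definite. It follows that $I(X_i;Y)>0$ under $Q^\star$, and that $I_1,I_2$ stay bounded away from zero for large $k$.

Choose $\alpha_i\le I_i$ proportional to $I_i$, with $\alpha_1+\alpha_2=\min\{I_{12},I_1+I_2\}$. Take $M_i=\lfloor\exp(n\alpha_i-K\sqrt n)\rfloor$. For a large constant $K$, Chebyshev's inequality gives success probability at least $1-\varepsilon$. Bounded $n$ are absorbed as before. ∎

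## Appendix C: Converse Proofs

### Proof of Lemma 12

For $w\in\Theta^3$, write $\theta=w^0$, $p=w^1-w^0$ and $p'=w^2-w^0$. Put $\theta^-=\theta-\Gamma\theta$. For a measure $q$ and a function $h$ on $\mathcal Y$, write $qh=\sum_yq(y)h(y)$.

*Step 1 (construction near the optimum).* The definition of $\Gamma$ gives
$$
\Gamma J\Gamma\preceq(1-\delta)^2H,\qquad
\operatorname{tr}\bigl((\mathbf I-\Gamma)J\bigr)=\kappa+\delta\operatorname{tr}N.
\tag{15}
$$
Also $D(q_\theta\|q_{\theta^-})=\frac12\theta^{\mathsf T}\Gamma J\Gamma\theta+O(|\theta|^3)$. By (4), there are $r_0,c'>0$ such that, for $|\theta|\le r_0$, the point $\theta^-$ is interior to $\Theta$ and
$$
I(\theta)+D(q_\theta\|q_{\theta^-})\le C-c'|\theta|^2.
\tag{16}
$$

At $\theta=0$, the linear map $h\mapsto\nabla_{\theta_i}(q_\theta h)$ equals $\mathbb E[\ell_i(Y)h(Y)]$. It is onto $\mathbb R^{d_i}$, because the $i$th diagonal block of $J$ is positive definite. After decreasing $r_0$, it has a right inverse $K_{i,\theta}$ depending smoothly on $\theta$ for $|\theta|\le r_0$.

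Let $\phi_\theta(x)=D(W_x\|q_{\theta^-})$ and $B_\theta=\mathbb E_{Q^\star}[\phi_\theta f_1f_2^{\mathsf T}]$. For a constant $\gamma$ chosen below, define
$$
h_1=K_{1,\theta}(B_\theta p_2+\gamma p_1'),\qquad
h_2=\gamma K_{2,\theta}\,p_2',\qquad
h=h_1+h_2,
$$
$$
\Psi^{\rm near}_w(y)\propto q_{\theta^-}(y)\,e^{h(y)}.
$$

*Step 2 (cancellation).* Let $w$ be given by (8), with $|\theta|\le r_0$ and maximal correlation $\lambda\le1/\gamma$. Put $\bar f_i=f_i(X_i)-\theta_i$ and $\omega^2=\mathbb E|p|^2$.

We have $p_i=\mathbb E[\bar f_i\mid A_{3-i}]$ and $p_i'=\mathbb E[p_i\mid A_i]$. Thus $h_i$ is a centered function of $A_i$. Moreover $\mathbb E|\gamma p'|^2\le\gamma^2\lambda^2\omega^2\le\omega^2$, so $\mathbb E\|h_i\|_\infty^2=O(\omega^2)$. All implied constants in this step are independent of $\gamma$.

Hoeffding's lemma gives
$$D(W_x\|\Psi_w^{\rm near})\le\phi_\theta(x)-W_xh+q_{\theta^-}h+\tfrac12\|h\|_\infty^2.$$
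Both $q_{\theta^-}h$ and $q_\theta h$ have mean zero. Hence
$$
\mathbb E\,D(W_X\|\Psi_w^{\rm near})
\le\mathbb E\phi_\theta(X)-\mathbb E[(W_X-q_\theta)h]+O(\omega^2).
\tag{17}
$$
The law of $X$ has the same marginals as $Q_\theta$. Expanding $\phi_\theta$ in the product basis therefore gives
$$
\mathbb E\phi_\theta(X)=I(\theta)+D(q_\theta\|q_{\theta^-})+\mathbb E[\bar f_1^{\mathsf T}B_\theta\bar f_2].
\tag{18}
$$
Since $q_\theta$ is affine in each argument,
$$
(W_X-q_\theta)h_1
=\bar f_1^{\mathsf T}(B_\theta p_2+\gamma p_1')
+\bigl(q_{(f_1(X_1),f_2(X_2))}-q_{(f_1(X_1),\theta_2)}\bigr)h_1.
$$
The first term has mean $\mathbb E[\bar f_1^{\mathsf T}B_\theta\bar f_2]+\gamma\,\mathbb E|p_1|^2$, because $\mathbb E[\bar f_1^{\mathsf T}p_1']=\mathbb E[\bar f_1^{\mathsf T}p_1]=\mathbb E|p_1|^2$.

The second term is linear in $\bar f_2$, with an $A_1$-measurable coefficient of size $O(\|h_1\|_\infty)$. Conditioning on $A_1$ replaces $\bar f_2$ by $p_2$, so its mean is $O(\omega^2)$.

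The same argument with the users exchanged gives $\mathbb E[(W_X-q_\theta)h_2]=\gamma\,\mathbb E|p_2|^2+O(\omega^2)$. When these identities and (18) are substituted into (17), the terms containing $B_\theta$ cancel. By (16),
$$
\mathbb E\,D(W_X\|\Psi_w^{\rm near})\le C-c'|\theta|^2+(c''-\gamma)\,\omega^2,
$$
where $c''>0$ does not depend on $\gamma$. Take $\gamma=c''$.

*Step 3 (away from the optimum).* By uniqueness of the maximizer and compactness, there is $a>0$ such that $I(\theta)\le C-3a$ whenever $|\theta|\ge r_0/2$. Let
$$\Psi_w^{\rm far}=e^{-a}q_\theta+(1-e^{-a})q_0.$$
On this region, $\mathbb E_{Q_\theta}D(W_X\|\Psi_w^{\rm far})=I(\theta)+D(q_\theta\|\Psi_w^{\rm far})\le C-2a$.

The actual law of $X$ differs from $Q_\theta$ by at most $\lambda$ in each entry, and the divergences are uniformly bounded. For sufficiently small $\lambda_0\le1/\gamma$, the actual expectation is therefore at most $C-a$.

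*Step 4 (gluing).* Set $\Psi=\chi(\theta)\Psi^{\rm near}+(1-\chi(\theta))\Psi^{\rm far}$, where $0\le\chi\le1$ is smooth, equals one on $|\theta|\le r_0/2$, and is supported in $|\theta|<r_0$. Convexity of the divergence and boundedness of $\Theta$ give property 1. Property 2 holds because $h=0$ when $p=p'=0$. ∎

### A wringing lemma

The choice of rectangle below follows Kosut's wringing [10]. The passage to maximal correlation is the four-cycle argument from the theory of quasirandom graphs [18].

**Lemma 14.** For $\eta,\lambda\in(0,1)$ there is $\Lambda$ with the following property. Every $G\subseteq[k]^2$ with $|G|\ge\eta k^2$ supports a law $\pi$ whose maximal correlation is at most $\lambda$, and whose conditional probabilities $\pi_1(a_1\mid a_2)$ and $\pi_2(a_2\mid a_1)$ are at most $\Lambda/k$.

*Proof:* Fix $\tau\in(0,1/2]$. Choose a nonempty rectangle $\mathcal A_1\times\mathcal A_2$ maximizing
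$$\frac{|G\cap(\mathcal A_1\times\mathcal A_2)|}{(|\mathcal A_1||\mathcal A_2|)^{1-\tau}}.$$
Comparison with $[k]^2$ shows that $G$ has density at least $\eta$ in this rectangle, and that $|\mathcal A_i|\ge\eta^{1/\tau}k$. Let $\pi$ be uniform on the part of $G$ in the rectangle.

By maximality, a subrectangle with side fractions $\beta_1,\beta_2$ has $\pi$-mass at most
$$(\beta_1\beta_2)^{1-\tau}\le(1-\tau)\beta_1\beta_2+\tau.$$
Applying this after deleting one row or column gives $\pi_i(a)\ge(1-\tau)/|\mathcal A_i|$ for every $a\in\mathcal A_i$. The conditional probabilities are thus at most $2\eta^{-1-1/\tau}/k$.

The same two bounds show that $\pi-\pi_1\times\pi_2$ is at most $2\tau$ on each subrectangle. Complementing one side shows that it is also at least $-2\tau$.

The kernel $\Phi=\pi/(\pi_1\pi_2)-1$ satisfies $|\Phi|\le4/\eta$. Under $\pi_1\times\pi_2$, the rectangle bound gives $|\mathbb E[g(a)\Phi(a,b)g'(b)]|\le8\tau$ whenever $|g|,|g'|\le1$.

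The maximal correlation is the largest singular value of $\Phi$. Its fourth power is at most
$$
\mathbb E[\Phi(a,b)\Phi(a,b')\Phi(a',b)\Phi(a',b')]\le8\tau(4/\eta)^3,
$$
where the four indices are independent, and the bound follows by conditioning on $(a',b')$. Choose $\tau$ to make the right side at most $\lambda^4$. ∎

### Proof of Lemma 13

Fix an array, and suppose that its set $G$ of $K$-exceptional positions has size at least $\eta k^2$. We derive a contradiction.

*Step 1 (leave out, then sample).* Let $(A_1,A_2)\sim\pi$, where $\pi$ is supported on $G$. Suppose that its maximal correlation $\lambda$ is at most $\lambda_0$, and that its conditional probabilities are at most $\Lambda/k\le1/2$. Such laws are supplied in Steps 2 and 3.

For user $i$, define three probability vectors on $[k]$:
$$
\nu_i^0=\pi_i,\qquad
\nu_i^1=\pi_i(\cdot\mid A_{3-i}),\qquad
\nu_i^2=\sum_a\pi_{3-i}(a\mid A_i)\,\pi_i(\cdot\mid a).
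$$
Their entries are at most $\Lambda/k$. From each $\nu_i^j$, conditioned to avoid $A_i$, draw $mk$ independent indices. The six resulting multisets define a law $q\in\mathcal F(u)$, where $u$ is the array without the pair at $(A_1,A_2)$.

Fix a time $t$, and let $X_i$ be the $t$th letter of $z_i(A_i)$. The $\nu_i^j$-average of $f_i$ at time $t$ is precisely $w_i^j$ in (8). Given $(A_1,A_2)$, the sampled average $\hat w_i^j$ has variance $O(1/(mk))$ and mean
$$
\tilde w_i^j=w_i^j-\frac{\nu_i^j(A_i)}{1-\nu_i^j(A_i)}\bigl(f_i(X_i)-w_i^j\bigr).
\tag{19}
$$
The function $F_x(w)=D(W_x\|\Psi_w)$ is smooth on the compact convex set $\Theta^3$. Taylor's theorem gives
$$
\mathbb EF_X(\hat w)\le\mathbb EF_X(\tilde w)+O(1/(mk)).
\tag{20}
$$
It suffices to show that $\mathbb EF_X(\hat w)\le C+K/k$ at every time $t$. Summing over $t$ then gives $\mathbb E\,D(W^n_x\|q)\le nC+Kn/k$ for the pair $x$ at $(A_1,A_2)$. This is impossible, since $\pi$ is supported on exceptional positions.

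*Step 2 (part 1).* Take $\delta=1/2$ in Lemma 12 and $m=1$. Obtain $\pi$ and $\Lambda$ from Lemma 14 with $\lambda=\min\{\lambda_0,1/2\}$, and let $k_0=\lceil2\Lambda\rceil$.

By (19), $|\tilde w-w|=O(\Lambda/k)$. Lemma 12 and (20) then give $\mathbb EF_X(\hat w)\le C+O(\Lambda/k)$. This is the required bound for a constant $K$ depending only on $W$ and $\eta$.

*Step 3 (part 2: the law $\pi$).* Given $K>\kappa$, fix $\delta\in(0,1)$ with $\kappa+\delta\operatorname{tr}N<K$, and fix the corresponding $\Psi$. From here on, implied constants depend only on $W$ and $\Psi$.

Let $\eta=1-\xi^2$ for a small $\xi>0$. At most $\xi k$ rows, and at most $\xi k$ columns, have more than $\xi k$ positions outside $G$. Delete them, and let $\pi$ be uniform on what remains of $G$.

Every remaining row and column has degree between $(1-2\xi)k$ and $k$. We may thus take $\Lambda=2$. Every nonzero marginal or conditional probability is $(1+O(\xi))/k$, so
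$$
k\,\nu_i^j(A_i)=1+O(\xi)\qquad\text{for all }i,j.
\tag{21}
$$
The two largest singular values of the matrix $\pi/\sqrt{\pi_1\pi_2}$ are $1$ and $\lambda$. Hence
$$
1+\lambda^2\le\sum_{a,b}\frac{\pi(a,b)^2}{\pi_1(a)\pi_2(b)}\le(1-2\xi)^{-2}.
$$
Thus $\lambda=O(\sqrt\xi)$, which is at most $\lambda_0$ for small $\xi$.

*Step 4 (part 2: the constant).* Put
$$g(w,x)=-\sum_{j=0}^2(f(x)-w^j)^{\mathsf T}\nabla_{w^j}F_x(w).$$
By (19), (21) and Taylor's theorem,
$$
\mathbb EF_X(\tilde w)=\mathbb EF_X(w)+\frac1k\bigl(\mathbb Eg(w,X)+O(\xi+k^{-1})\bigr).
$$
Let $\theta=w^0$. The maximal-correlation bound gives $\mathbb E|w|=O(|\theta|+\lambda)$, and the law of $X$ is within $O(|\theta|+\lambda)$ of $Q^\star$. Since $g$ is Lipschitz in $w$,
$$\mathbb Eg(w,X)=\mathbb E_{Q^\star}g(0,X)+O(|\theta|+\lambda).$$
Property 2 of Lemma 12 gives $\sum_j\nabla_{w^j}\log\Psi_w(y)\big|_{w=0}=(\mathbf I-\Gamma)\ell(y)$. Therefore, by (15),
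$$
\mathbb E_{Q^\star}g(0,X)
=\mathbb E_{Q^\star\cdot W}\bigl[f(X)^{\mathsf T}(\mathbf I-\Gamma)\ell(Y)\bigr]
=\kappa+\delta\operatorname{tr}N.
$$
Combine these estimates with (20) and property 1 of Lemma 12. Since $-c_0|\theta|^2+O(|\theta|/k)\le O(k^{-2})$, we obtain
$$
\mathbb EF_X(\hat w)\le C+\frac1k\Bigl(\kappa+\delta\operatorname{tr}N+O\bigl(\sqrt\xi+m^{-1}+k^{-1}\bigr)\Bigr).
$$
For small $\xi$ and large $m$ and $k_0$, the right side is at most $C+K/k$ for all $k\ge k_0$. ∎

## References

[1] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source–channel, erasure, and multiuser coding," arXiv:2608.15169, 2026.

[2] N. Elkayam and M. Feder, "A pairwise-error-probability framework for one-shot information theory," arXiv:2608.06577, 2026.

[3] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, no. 3, pp. 411–430, 1990.

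[4] S. T. Jose and A. A. Kulkarni, "Improved finite blocklength converses for Slepian–Wolf coding via linear programming," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, pp. 2423–2441, 2019.

[5] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, 2019.

[6] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," arXiv:2206.10968.

[7] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[8] F. G. S. L. Brandão and A. W. Harrow, "Quantum de Finetti theorems under local measurements with applications," in *Proc. STOC*, 2013.

[9] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," in *Proc. STOC*, 2009. See also R. O'Donnell and T. Schramm, "Sherali–Adams strikes back," arXiv:1812.09967, Sec. 4.

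[10] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," arXiv:2007.15664.

[11] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[12] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the $k$-user MAC," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] O. Kosut, M. Effros, and M. Langberg, "Every bit counts: Second-order analysis of cooperation in the multiple-access channel," arXiv:2102.01247.

[14] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] P. Raghavendra and D. Steurer, "Integrality gaps for strong SDP relaxations of Unique Games," in *Proc. FOCS*, 2009.

[16] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. System Sci.*, vol. 64, 2002.

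[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[18] F. R. K. Chung, R. L. Graham, and R. M. Wilson, "Quasi-random graphs," *Combinatorica*, vol. 9, 1989.
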